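# TUNING AND COMBINING CLASSIFIERS WITH FIXED INPUTS: EXACT ORACLE RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal tuning by data perturbation has been asserted under the assumption that the class probabilities have consistent initial estimates. This article removes that assumption for fixed inputs. We find the smallest ratio to the oracle's generalization error that any method can guarantee, in probability and up to a vanishing additive term. Each of $m\to\infty$ inputs carries $r$ labels from $k$ categories, with $r$ and $k$ fixed. The candidates are $K$ arbitrary known rules trained on all the labels, where $\log K=o(m^{1/2})$ and $K\to\infty$, or just $K\ge2$ in the binary case. The optimal ratios equal two constants defined at a single input. For binary labels the tuning ratio is $3,3,2$ at $r=1,2,3$. As $r$ grows, its excess over one is asymptotic to $4e^{4G/\pi}2^{-r}$, with $G$ Catalan's constant, and combining reduces this excess by a factor asymptotic to $(2\pi r)^{1/2}$. In the worst case over $k$, both excesses are of order $1/r$ up to a logarithmic factor.

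**Key words and phrases:** Aggregation, Chebyshev approximation, fixed design, generalization error, minimax, replication.

## 1. Introduction

Tuning selects one of several classifiers trained on a common sample, and combining builds a new classifier from them. Both are judged against an oracle that picks the candidate with the smallest generalization error (GE). Wang and Shen (2006) estimated GE by data perturbation, extending the covariance penalties of Efron (2004). Their Theorem 2 states that the resulting ratio to the oracle tends to one, for fixed as well as random inputs. Its assumption (C.3) asks for consistent initial estimates of the class probabilities. With many inputs and few labels at each, such estimates require structural knowledge. We determine how much of the conclusion survives for fixed inputs when that assumption is dropped and any method is allowed.

Two later results treat arbitrary candidates without an initial estimate. Ordentlich (2020) matched the expected loss of the better of any two denoisers, for a binary symmetric channel with known noise level. Feldman, Kale, Majid and Talwar (2026) estimated the GE of any known rule from independent and identically distributed data on a finite domain, with a sample only slightly larger than the square root of the domain size. Their result implies that when $mr$ *random* inputs are drawn from $m\to\infty$ points, ratio one is attainable for any fixed number of candidates.

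For *fixed* inputs with unknown noise there is a classical obstruction. With $r$ trials per input only $r$ moments of a mixing distribution are identified, whereas prediction involves $r+1$ (Robbins (1956), Skibinsky and Rukhin (1989)). Gemelos, Sigurjónsson and Weissman (2006) studied minimax denoising when the noise is not identified. Li and Yang (2026) showed that the binomial empirical Bayes rule is identified up to an exponentially small regret. To our knowledge, the best oracle ratio has not been determined.

We prove that this obstruction is the only one, even when every prediction may depend on the whole sample, provided that $r$ and $k$ are fixed and there are $\exp\{o(m^{1/2})\}$ candidates. We then evaluate the resulting constants. They exceed one for every $r$, so in this setting fixed inputs are strictly harder than random inputs. For $r\le2$ they are 3 for tuning and 2 for combining. The same pair occurs in density estimation (Bousquet, Kane and Moran (2019)), but here it starts a sequence that tends to one exponentially fast for each fixed $k$.

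Section 2 defines the ratios and reduces them to a single input. Section 3 evaluates them and gives the exact minimax error of estimating GE for binary labels. Extremal examples appear in Section 4, a discussion in Section 5, and proofs in the Appendix.

## 2. Oracle Ratios for Fixed Inputs

Let $\mathcal L=\{0,\ldots,k-1\}$, and let $\Delta$ be the set of distributions on $\mathcal L$. There are $m$ distinct fixed inputs, with unknown class probabilities $p=(p_1,\ldots,p_m)\in\Delta^m$. At input $i$ we observe $Y_i=(Y_{i1},\ldots,Y_{ir})$, where all labels are independent and $Y_{is}\sim p_i$. Thus $Y_i$ has law $Q_{p_i}$, with $Q_\theta(z)=\prod_s\theta(z_s)$. A vector of predictions $u\in\mathcal L^m$ has error
$$GE(u)=m^{-1}\sum_{i=1}^m\{1-p_i(u_i)\}.$$
A *rule* $\phi$ is any map from $Y=(Y_1,\ldots,Y_m)$ to $\mathcal L^m$, and $GE(\phi)$ denotes the random quantity $GE(\phi(Y))$.

Given candidate rules $\phi_1,\ldots,\phi_K$, tuning returns $\psi=\phi_{\hat C}$ for a data-dependent index $\hat C$, while combining may return any rule $\psi$. Both may randomize and may use complete knowledge of the candidate rules. For a sequence $K=K_m$, call $c\ge1$ *attainable* if, for every sequence of candidate families, some sequence of procedures satisfies
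$$\lim_{m\to\infty}\ \sup_{p\in\Delta^m}P_p\Big(GE(\psi)>c\min_C GE(\phi_C)+\delta\Big)=0\quad\text{for all }\delta>0.\tag{1}$$
When the oracle's error is bounded away from zero, (1) with $c=1$ is a uniform version of conclusion (17) of Wang and Shen (2006).

### 2.1. Motivation: Binary case

Take $r=1$ and $0<\epsilon<1/2$. Let the first half of the inputs be $(i,0)$ and the second half $(0,i)$, for $i=1,\ldots,m/2$. Candidate $C\in\{1,2\}$ takes a majority vote among the observations that share covariate $C$.

In one scenario, the labels in the first half are noiseless, with a random $\epsilon$-fraction of the inputs belonging to class 1, and those in the second half are Bernoulli($\epsilon$) noise. The other scenario exchanges the halves. In both, the observed labels are independent Bernoulli($\epsilon$).

With probability tending to one, each candidate reproduces the labels on one half and predicts 0 on the other. The two errors tend to $\epsilon/2$ and $\{\epsilon+2\epsilon(1-\epsilon)\}/2$, in an order that depends on the scenario. No tuning method can therefore guarantee a ratio below $3-2\epsilon$.

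### 2.2. Reduction to a single input

A *local rule* is a map $a:\mathcal L^r\to\mathcal L$. For $\theta\in\Delta$ and a finite measure $\mu$ on $\Delta$, put
$$R_a(\theta)=\sum_zQ_\theta(z)\{1-\theta(a(z))\},\qquad R_a(\mu)=\int R_a\,d\mu,\qquad B(\mu)=\min_aR_a(\mu).$$
Probability measures $\mu_1,\ldots,\mu_J$ are *matched* if $\int Q_\theta\,\mu_j(d\theta)$ does not depend on $j$.

Let $\rho_{r,k}$ be the smallest $c\ge1$ such that
$$\sum_{j=1}^JR_{a_j}(\mu_{j+1})\le c\sum_{j=1}^JR_{a_j}(\mu_j),\qquad \mu_{J+1}=\mu_1,\tag{2}$$
for all $J$, all matched measures and all local rules. Let $\sigma_{r,k}$ be the smallest $c\ge1$ such that, for all $J$ and all matched measures,
$$B(\mu_1+\cdots+\mu_J)\le c\sum_{j=1}^JB(\mu_j).\tag{3}$$
The only assumptions concern the number of candidates.

(A.1): $K_m\to\infty$, or $k=2$ and $K_m\ge2$.

(A.2): $\log K_m=o(m^{1/2})$.

**Theorem 1.** *Fix $r\ge1$ and $k\ge2$. Under* (A.1) *and* (A.2), *a ratio $c$ is attainable by tuning if and only if $c\ge\rho_{r,k}$, and by combining if and only if $c\ge\sigma_{r,k}$. Necessity uses only* (A.1), *and sufficiency only* (A.2).

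The main difficulty is sufficiency. No stability is assumed, so refitting a candidate after deleting or perturbing one label may change all its predictions. Theorem 1 says that such rules are no harder to tune or combine than rules that treat each input separately.

## 3. Theory

In statements with $r\to\infty$, the limit in $m$ has been taken first.

### 3.1. Binary case

Let $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$, so that $4e^{4G/\pi}\approx12.84$.

**Theorem 2.** *We have $\rho_{1,2}=\rho_{2,2}=3$, $\rho_{3,2}=2$ and $\sigma_{1,2}=\sigma_{2,2}=2$. Both constants exceed one for every $r$. As $r\to\infty$,*
$$\rho_{r,2}-1\sim4e^{4G/\pi}\,2^{-r},\qquad \sigma_{r,2}-1\sim\frac{4e^{4G/\pi}}{(2\pi r)^{1/2}}\,2^{-r}.$$

The same method determines how well GE itself can be estimated.

**Theorem 3.** *For $k=2$ and fixed $r\ge1$,*
$$\lim_{m\to\infty}\ \sup_\phi\ \inf_T\ \sup_pE_p|T-GE(\phi)|=2^{-r-1},$$
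*where $T$ ranges over possibly randomized estimators that may depend on $\phi$.*

### 3.2. Multicategory case

**Theorem 4.** (a) *For every $k\ge2$, $\rho_{1,k}=\rho_{2,k}=3$ and $\sigma_{1,k}=\sigma_{2,k}=2$.*

(b) *There are constants $c_0>0$ and $A_k<\infty$ such that, for all $r\ge1$,*
$$c_0r^{-1/2}2^{-r}\le\sigma_{r,k}-1\le\rho_{r,k}-1\le A_kr^{k/2}2^{-r}.$$

(c) *There is an absolute constant $A$ such that, for $r\ge2$,*
$$\frac1{2e(r+1)}\le\sup_k\sigma_{r,k}-1\le\sup_k\rho_{r,k}-1\le\frac{A\log r}{r}.$$

Thus the exponential rate is the same for each fixed number of categories, but it is not uniform in that number.

### 3.3. Sensitivity with respect to the number of candidates

The exponent $1/2$ in (A.2) cannot be increased.

**Theorem 5.** *Fix $r\ge1$ and $k\ge2$. If $m^{-1/2}\log K_m\to\infty$, no ratio below $1+r^{-1/2}/6$ is attainable, by tuning or by combining. For every sequence $K_m$, the ratio $1+12r^{-1/2}$ is attainable by tuning.*

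## 4. Examples

Here $k=2$, and $\delta_x$ is the point mass at $\theta(1)=x$. In each example $\mu$ and $\mu'$ are matched, and we use (2) in the form
$$\rho_{r,2}\ge\frac{R_a(\mu')+R_b(\mu)}{R_a(\mu)+R_b(\mu')}.\tag{4}$$
Risks are given up to $O(\epsilon^2)$ as $\epsilon\to0$.

**Example 1** ($r=1$). Let $\mu=\delta_\epsilon$, $\mu'=(1-\epsilon)\delta_0+\epsilon\delta_1$, $a(z)=0$ and $b(z)=z$. Then $R_a(\mu)=R_a(\mu')=\epsilon$, $R_b(\mu)=2\epsilon$ and $R_b(\mu')=0$. Also $B(\mu+\mu')=2\epsilon$. Hence $\rho_{1,2}\ge3$ and $\sigma_{1,2}\ge2$.

**Example 2** ($r=2$). Let $\mu=w\delta_\epsilon+(1-w)\delta_1$ with $w=1/(2-2\epsilon)$, and let $\mu'$ be its reflection about $1/2$. Both have mean $1/2$ and the same variance. For $a=\min(z_1,z_2)$ and $b=\max(z_1,z_2)$,
$$R_a(\mu)=R_b(\mu')=\epsilon/2,\qquad R_a(\mu')=R_b(\mu)=3\epsilon/2.$$
Under $\mu+\mu'$ it is optimal to follow a unanimous pair, and the two labels are equally good at a tie. So $B(\mu+\mu')=2\epsilon$. Hence $\rho_{2,2}\ge3$ and $\sigma_{2,2}\ge2$.

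**Example 3** ($r=3$). Let $\mu=(\delta_\epsilon+\delta_{1-\epsilon})/2$ and $\mu'=w\delta_{1/2}+(1-w)(\delta_0+\delta_1)/2$, with $w=4\epsilon(1-\epsilon)$. Both are symmetric about $1/2$ with the same variance. Let $a$ be majority vote. Let $b$ follow a unanimous triple and otherwise return the minority label. Then $R_a(\mu)=\epsilon$, $R_b(\mu)=4\epsilon$ and $R_a(\mu')=R_b(\mu')=2\epsilon$. Hence $\rho_{3,2}\ge2$.

## 5. Summary and Discussion

With fixed inputs, bounded replication and unrestricted class probabilities, no method attains oracle ratio one for all candidate families. A second label at each input does not improve the worst case. Further labels improve it exponentially fast when $k$ is fixed and (A.2) holds.

The optimal procedures for $r\le2$ are explicit (Lemma 1). For $r\ge3$ they come from the minimax theorem, and we make no claim about their computational cost or their rate of convergence in $m$. The polynomial factor in Theorem 4(b), the logarithm in Theorem 4(c), and the case $\log K_m\asymp m^{1/2}$ remain open.

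## Appendix

Write $\beta(\theta)=1-\max_b\theta(b)$. We repeatedly use
$$\sum_b\theta(b)\{1-\theta(b)\}\le2\beta(\theta)\le2R_a(\theta).\tag{5}$$
We also use the fact that an average of $m$ independent, uniformly bounded terms with nonpositive means is at most $o_P(1)$, uniformly in $p$.

**Lemma 1.** *For all $r$, $k$ and $K_m$, minimizing the training error on $(Y_{i1})_{i\le m}$ attains ratio $3$, and the rule $\psi_i=Y_{i1}$ attains ratio $2$.*

**Proof of Lemma 1.** The second claim follows from (5). For the first, note that $1-\theta(b)\le1-\theta(y)+I(b\ne y)$. If $\hat u$ is the selected prediction vector and $u$ is that of any candidate, this gives
$$GE(\hat u)-3GE(u)\le m^{-1}\sum_ih(p_i,Y_{i1}),$$
where $h(\theta,y)=1-\theta(y)+\max_b[I(b\ne y)-3\{1-\theta(b)\}]$.

Let $x\ge x'$ be the two largest entries of $\theta$. Separating the most probable label from the others,
$$\sum_y\theta(y)h(\theta,y)\le x\max\{-2(1-x),\,3x'-1-x\}+(1-x)(3x-1)-x'^2.$$
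With the first entry of the maximum, this is at most $-(1-x)^2$. With the second, it increases in $x'\le\min(x,1-x)$. It is then at most $-(1-x)(1-2x)$ if $x\le1/2$, and at most $-2(1-2x)^2$ otherwise. The means are therefore nonpositive. ∎

For the next two lemmas, give $p$ an arbitrary prior. Let $W$ be a fictitious test sample of $M$ pairs, each consisting of a uniform index $i$ and a label drawn from $p_i$. Given $p$, these pairs are independent of each other and of $Y$. Let $P_y$ be the law of $W$ given $Y=y$, and let $\bar p_i(y,w)=E(p_i\mid Y=y,W=w)$. On null events these are arbitrary distributions. Let $Y'$ be obtained from $Y$ by choosing a uniform index $i^*$ and redrawing $Y_{i^*}$ from $Q_{p_{i^*}}$.

Conditioning on a few extra observations follows Montanari (2008). The copying step below is a form of sample amplification (Axelrod, Garg, Sharan and Valiant (2020)), which Feldman et al. (2026) combined with a bounded logarithmic potential for identically distributed data.

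**Lemma 2.** *For $r\ge2$, $m\ge2$ and every prior,*
$$E\|P_Y-P_{Y'}\|_1\le2r\Big\{\frac2{m-1}+\Big(\frac km\Big)^{1/2}\log(mk^M)\Big\}^{1/2}.$$

**Proof of Lemma 2.** The indices in $W$ are independent of $(p,Y,Y')$, so we may condition on them. Then $W$ has $N=k^M$ possible values.

Fix $s\ne s'$, and form $Y^c$ by overwriting $Y_{i^*s}$ with $Y_{i^*s'}$. Given $p$, the density of $Y^c$ relative to the law of $Y$ is
$$m^{-1}\sum_iI(y_{is}=y_{is'})/p_i(y_{is}).$$
The summands are independent, with mean one and second moment at most $k$. So the laws of $(W,Y^c)$ and $(W,Y)$ are within $\frac12(k/m)^{1/2}$ in total variation.

Put $\tilde P_y(w)=(1-1/m)P_y(w)+1/(mN)$, so that $0\le-\log\tilde P_y\le\log(mN)$. Given $(Y,i^*)$, $W$ has law $P_Y$. Therefore
$$E\,KL(P_Y\,\|\,\tilde P_{Y^c})=E\log\frac{P_Y(W)}{\tilde P_{Y^c}(W)}\le E\log\frac{P_Y(W)}{\tilde P_Y(W)}+\frac12\Big(\frac km\Big)^{1/2}\log(mN),$$
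and the last expectation is at most $1/(m-1)$. By Pinsker's inequality, $E\|P_Y-\tilde P_{Y^c}\|_1$ is at most the square root in the lemma.

Now obtain $Y''$ by redrawing only $Y_{i^*s}$. The pairs $(Y'',i^*)$ and $(Y,i^*)$ have the same law and produce the same $Y^c$. Hence $E\|P_Y-P_{Y''}\|_1$ is at most twice that square root. Redrawing the $r$ entries in turn completes the proof. ∎

For a probability measure $\mu$ on $\Delta$, let $\bar\theta_\mu(z)$ be the posterior mean of $\theta\sim\mu$ after observing $z\sim Q_\theta$. The next lemma transfers inequalities from one input to the whole design.

**Lemma 3.** *Let $r\ge2$ and $M=o(m^{1/2})$. Let $F:\Delta^J\to\mathbb R$ be Lipschitz, and suppose that*
$$\sum_z\nu(z)F(\bar\theta_{\mu_1}(z),\ldots,\bar\theta_{\mu_J}(z))\le0\tag{6}$$
*whenever $\mu_1,\ldots,\mu_J$ are matched with common mixture $\nu$. Given $Y$, draw $W_1,\ldots,W_J$ independently from $P_Y$, and put*
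$$V=m^{-1}\sum_iF(\bar p_i(Y,W_1),\ldots,\bar p_i(Y,W_J)).$$
*Then $EV_+\to0$, uniformly over priors.*

**Proof of Lemma 3.** We first make (6) robust. For each $\eta>0$ there is $A<\infty$ such that
$$\sum_z\nu(z)F(\theta_1(z),\ldots,\theta_J(z))\le\eta\sum_z\nu(z)+A\sum_{l,z}\Big\|\nu(z)\theta_l(z)-\int\theta\,Q_\theta(z)\,\mu_l(d\theta)\Big\|_1\tag{7}$$
for all finite measures $\nu,\mu_1,\ldots,\mu_J$ and all maps $\theta_l:\mathcal L^r\to\Delta$.

Indeed, otherwise take violations with $A\to\infty$, scaled so that $\nu$ has mass one. The last sum tends to zero, so the mass of each $\mu_l$ tends to one. Along a subsequence $\nu$ and the $\theta_l$ converge, and the $\mu_l$ converge weakly. The limiting $\mu_l$ are matched, with $\theta_l=\bar\theta_{\mu_l}$ on the support of $\nu$. The left side of (7) is at least $\eta$ in the limit, contradicting (6).

Write $\mathbf w=(w_1,\ldots,w_J)$ and $g_l(y,\mathbf w)=V_+(y,\mathbf w)\prod_{j\ne l}P_y(w_j)$. Fix $i$, $\mathbf w$ and the labels $y_{-i}$ at all other inputs. Let $y$ and $y'$ be the completions of $y_{-i}$ by $z$ and $z'$. Define
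$$\nu(z)=P(Y=y)\,V_+(y,\mathbf w)\prod_jP_y(w_j),\qquad\theta_l(z)=\bar p_i(y,w_l),$$
$$\lambda_l(d\theta)=P(p_i\in d\theta,\,Y_{-i}=y_{-i},\,W=w_l),\qquad\mu_l(d\theta)=\sum_{z'}Q_\theta(z')g_l(y',\mathbf w)\,\lambda_l(d\theta).$$
Bayes' formula gives $\nu(z)\theta_l(z)=g_l(y,\mathbf w)\int\theta Q_\theta(z)\lambda_l(d\theta)$. So the part of the last sum in (7) with index $l$ is at most
$$\int\sum_{z,z'}Q_\theta(z)Q_\theta(z')\,|g_l(y,\mathbf w)-g_l(y',\mathbf w)|\,\lambda_l(d\theta).$$
Sum (7) over $y_{-i}$ and $\mathbf w$, and average over $i$. This yields
$$EV_+^2\le\eta EV_++A\sum_l\epsilon_l,\qquad\epsilon_l=E\sum_{\mathbf w:\,w_l=W}|g_l(Y,\mathbf w)-g_l(Y',\mathbf w)|.$$

It remains to show that $\epsilon_l\to0$ uniformly. Let $\Lambda$ bound $|F|$ and its $\ell_1$ Lipschitz constant, and put $d(w)=m^{-1}\sum_i\|\bar p_i(Y,w)-\bar p_i(Y',w)\|_1$. Then
$$\epsilon_l\le\Lambda\Big\{J\,E\|P_Y-P_{Y'}\|_1+E\,d(W)+J\,E\sum_wP_Y(w)d(w)\Big\}.$$
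Lemma 2 handles the first term. Applied to the prior conditioned on $W$, with a test sample of size one, it handles the second.

For the third, a test sample of size $M+1$ has conditional law $P_y^+(w,i,b)=P_y(w)\bar p_i(y,w)(b)/m$, and
$$\sum_wP_Y(w)d(w)\le\|P^+_Y-P^+_{Y'}\|_1+\|P_Y-P_{Y'}\|_1.$$
Lemma 2 applies again. Since $\eta$ is arbitrary, $EV_+^2\to0$. ∎

**Proof of Theorem 1.** *Necessity for tuning.* Suppose that (2) fails for $c$. Split the inputs into $J$ nearly equal blocks, and read indices modulo $J$. Let $\phi_C$ apply $a_{j+C}$ to each $Y_i$ in block $j$, and repeat candidates if $K_m>J$. Under hypothesis $h$, draw the $p_i$ independently, from $\mu_{j+h}$ in block $j$.

The law of $Y$ is the same for all $h$, and some $\phi_C$ is selected with probability at least $1/J$. Under $h=C+1$,
$$GE(\phi_C)\to J^{-1}\sum_jR_{a_j}(\mu_{j+1}),\qquad GE(\phi_{C+1})\to J^{-1}\sum_jR_{a_j}(\mu_j)$$
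in probability. This contradicts (1).

*Necessity for combining.* Suppose that $B(\sum_j\omega_j\mu_j)>c\sum_j\omega_jB(\mu_j)$ for matched measures and probability weights $\omega_j$. Draw $h$ with these weights, and then all $p_i$ independently from $\mu_h$. Let $\phi_j$ apply an optimal local rule for $\mu_j$ at every input. Then $E\min_CGE(\phi_C)\le\sum_j\omega_jB(\mu_j)$.

Since $h$ is independent of $Y$, the posterior mean of $p_i$ is $\sum_j\omega_j\bar\theta_{\mu_j}(Y_i)$. Thus $E\,GE(\psi)\ge B(\sum_j\omega_j\mu_j)$ for every $\psi$. But (1) implies, under any priors,
$$E\,GE(\psi)\le c\,E\min_CGE(\phi_C)+o(1),\tag{8}$$
a contradiction.

*Two candidates suffice when $k=2$.* Each $R_a$ is a polynomial of degree at most $r+1$ in $\theta(1)$, and matched measures share their first $r$ moments. Among the $\mu_j$, let $\mu$ and $\mu'$ have the largest and smallest moment of order $r+1$. Each $\mu_j$ has the same risks as a mixture $\lambda_j\mu+(1-\lambda_j)\mu'$.

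Both sides of (2) are affine in the $\lambda_j$, so a violation persists with every $\mu_j\in\{\mu,\mu'\}$. Terms with $\mu_{j+1}=\mu_j$ can be dropped because $c\ge1$, and the remaining terms pair into cycles of length two. So $\rho_{r,2}$ is the supremum in (4).

Likewise, by concavity of $B$, a violation of (3) gives
$$B(\omega\mu+(1-\omega)\mu')>c\{\omega B(\mu)+(1-\omega)B(\mu')\}\tag{9}$$
for some $\omega\in[0,1]$. Conversely, (9) persists for a nearby rational $\omega$, and then violates (3).

*Sufficiency: preliminaries.* Necessity and Lemma 1 give $\rho_{r,k}\le3$ and $\sigma_{r,k}\le2$. Example 1 embeds in any $k$, so the theorem holds for $r=1$.

Let $r\ge2$ and fix $\delta>0$. For each $m$ there are finitely many nonrandomized procedures. By the minimax theorem, it suffices to show that the Bayes probability of failure tends to zero, uniformly over priors and families. One can then let $\delta$ decrease slowly with $m$.

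Choose $M=o(m^{1/2})$ with $\log(2K)/M\to0$. Extend $GE$ to randomized predictions $u\in\Delta^m$ by linearity, and put
$$L(y,w,u)=E\{GE(u)\mid Y=y,W=w\}=m^{-1}\sum_i\{1-\langle\bar p_i(y,w),u_i\rangle\}.$$
For any $K$ functions $u_C(Y)\in\Delta^m$,
$$E\max_C|GE(u_C(Y))-L(Y,W,u_C(Y))|\le\{2\log(2K)/M\}^{1/2}\to0.\tag{10}$$
To see this, compare both quantities with the empirical error of $u_C(Y)$ on $W$. Hoeffding's maximal inequality, given $(p,Y)$, bounds the first comparison by half the right side. Conditioning on $(Y,W)$ and applying Jensen's inequality gives the same bound for the second.

*Sufficiency for tuning.* Write $\rho=\rho_{r,k}$. Let $u(y,w)$ minimize $L(y,w,\cdot)$ among $\phi_1(y),\ldots,\phi_K(y)$. Given $y$, draw an arrow $w\to w'$ when
$$L(y,w',u(y,w))>\rho L(y,w',u(y,w'))+\delta.$$
Let $\gamma(y)=\min_wP_y\{w':w\to w'\}$, and select $u(y,w)$ for a minimizing $w$. By (10), its error exceeds $\rho\min_CGE(\phi_C)+2\delta$ with probability at most $E\gamma(Y)+o(1)$.

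Fix $\eta\in(0,1)$ and choose $J$ with $J(1-\eta)^{J-1}\le1/2$. If $\gamma(Y)>\eta$, then with conditional probability at least $1/2$ each of $W_1,\ldots,W_J$ sends an arrow to another. In that event some distinct indices form a directed cycle.

Consider one possible cycle, labeled $1,\ldots,l$. Summing its inequalities shows that $V>\delta$ for
$$F(\theta_1,\ldots,\theta_l)=\sum_{j=1}^l\max_b[1-\theta_{j+1}(b)-\rho\{1-\theta_j(b)\}],\qquad\theta_{l+1}=\theta_1.$$
For this $F$, (6) is exactly (2). By Lemma 3, each of the finitely many cycles has vanishing probability. Hence $P(\gamma(Y)>\eta)\to0$, and so $E\gamma(Y)\to0$.

*Sufficiency for combining.* Write $\sigma=\sigma_{r,k}$, and now put
$$D(y,w,u)=L(y,w,u)-\sigma\min_{u'}L(y,w,u'),\qquad\gamma(y)=\min_{u\in\Delta^m}\sum_wP_y(w)D_+(y,w,u).$$
By the bilinear minimax theorem, there are weights $\omega_y(w)\in[0,1]$ such that $\sum_wP_y(w)\omega_y(w)D(y,w,u)\ge\gamma(y)$ for all $u$.

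Draw $W_1,\ldots,W_J$, and put each $j$ in a set $S$ independently with probability $\omega_Y(W_j)$. We have
$$D=m^{-1}\sum_{i,b}u_i(b)\{1-\bar p_i(b)-\sigma\beta(\bar p_i)\},$$
and each expression in braces is bounded by $\sigma$ in absolute value. Bounding the sampling error of each coefficient by its standard deviation gives
$$E\gamma(Y)\le k\sigma J^{-1/2}+J^{-1}E\min_u\sum_{j\in S}D(Y,W_j,u).$$
For each of the $2^J$ possible sets $S$, the last minimum is $V$ for
$$F=\min_b\sum_{j\in S}\{1-\theta_j(b)-\sigma\beta(\theta_j)\},$$
and (6) follows from (3). Apply Lemma 3 and then let $J\to\infty$, to get $E\gamma(Y)\to0$.

By (10), the minimizer $u(Y)$ defining $\gamma(Y)$ satisfies $GE(u(Y))\le\sigma\min_CGE(\phi_C)+o_P(1)$. Drawing the predictions independently from the $u_i(Y)$ changes the error by $O_P(m^{-1/2})$. ∎

**Proof of Theorem 2.** The values for $r\le2$ follow from Lemma 1 and Examples 1 and 2.

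*Moments.* Put $x=\theta(1)$ and $t=1-2x$. For a matched pair let $D=\int t^{r+1}d(\mu-\mu')$. We have $2R_a=1-t\sum_zQ_\theta(z)(-1)^{a(z)}$. With $|z|$ the number of ones in $z$, it follows that
$$R_a(\mu')-R_a(\mu)=\tfrac12c_aD,\qquad c_a=2^{-r}\sum_z(-1)^{a(z)+|z|}\in[-1,1].\tag{11}$$
Pairs with $D=0$ impose no constraint, so assume $D>0$. Let $d=2^{-r-1}D$ and $U_j=\int x^j(1-x)^{r+1-j}d\mu$, and define $U_j'$ similarly from $\mu'$. Then
$$U_j=\tfrac d2\{s_j+(-1)^j\},\qquad U'_j=\tfrac d2\{s_j-(-1)^j\}$$
for some numbers $s_j\ge1$. The Cauchy–Schwarz inequality for $\mu$ or $\mu'$ gives, for $1\le j\le r$,
$$(s_j+1)^2\le(s_{j-1}-1)(s_{j+1}-1),\qquad\text{hence}\qquad s_{j-1}-2s_j+s_{j+1}\ge4.\tag{12}$$
A sequence $z$ with $|z|=j$ contributes $U_{j+1}$ to $R_a(\mu)$ if $a(z)=0$, and $U_j$ if $a(z)=1$.

*Three replicates.* Maximize over $a(z)$ and $b(z)$ separately for each $z$. The numerator of (4) minus twice its denominator is then at most $d/2$ times
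$$\Sigma=g(s_0,s_1)+3g(s_1,s_2)+3g(s_2,s_3)+g(s_3,s_4),$$
where $g(s,s')=\max\{6-s-s',-2s,-2s'\}\le4$. By symmetry assume $s_1\le s_3$. Then (12) gives $s_3\ge s_2+2$ and $s_4\ge s_3+6$, so $g(s_3,s_4)=-2s_3$.

If $s_3>7$, then $g(s_2,s_3)\le-2$ and $\Sigma\le4+12-6-14<0$.

If $s_3\le7$, then $8(s_2-1)\le(s_2+1)^2\le6(s_1-1)$. With $w=s_1-1>0$, (12) yields
$$s_0-s_1\ge\frac{4(w+2)^2}{3w}-w\ge8.$$
So $\Sigma=36-5(s_1+s_3)-6s_2\le0$, because $s_1+s_3\ge6$ and $s_2\ge1$. Together with Example 3, this gives $\rho_{3,2}=2$.

*The loss in combining.* The differences $U_{j+1}-U_j$ and $U'_{j+1}-U'_j$ are $2d$ apart, and have strictly opposite signs exactly when $|s_{j+1}-s_j|<2$. By (12), this happens for at most one $j$. The gap $B(\omega\mu+(1-\omega)\mu')-\omega B(\mu)-(1-\omega)B(\mu')$ is zero if there is no such $j$. Otherwise it equals
$$\binom rj\min\{\omega|U_{j+1}-U_j|,\ (1-\omega)|U'_{j+1}-U'_j|\}\le\binom rj\frac d2.\tag{13}$$
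Equality holds when $\omega=1/2$ and $s_j=s_{j+1}$.

The condition $s_j=s_{j+1}$ reads $\int f\,d(\mu+\mu')=0$, where $f(t)=t(1-t)^j(1+t)^{r-j}$. It can be arranged by adding a common point mass to both measures, which leaves $D$ unchanged. Normalizing afterwards does not affect ratios. Matched pairs with $D>0$ exist by (14) below, so $\rho_{r,2}\ge\sigma_{r,2}>1$.

*Weighted approximation.* For continuous $v>0$ on $[-1,1]$, let $E_r(v)$ be the minimum of $\max|P|/v$ over monic polynomials $P$ of degree $r+1$. Then
$$E_r(v)=\max\Big\{|D|\Big/\int v\,d(\mu+\mu'):\ \mu,\mu'\text{ matched}\Big\}.\tag{14}$$
This is the usual duality between approximation and moment matching. Integrating $P$ gives one inequality. For equality, take the normalized positive and negative parts of the divided difference at $r+2$ alternation points of the optimal $P/v$.

We use the theorem of Bernstein (1930–31), see also Achieser (1956), that for every such $v$,
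$$\lim_{r\to\infty}2^rE_r(v)=\exp\Big\{-\frac1\pi\int_0^\pi\log v(\cos\alpha)\,d\alpha\Big\}.$$
Recall that $\int_0^{\pi/2}\log(1\pm\cos\alpha)\,d\alpha=\pm2G-\frac\pi2\log2$, and put $\kappa=2e^{4G/\pi}$.

Multiply the optimal polynomial for $E_{r-2}(1/(1+|t|))$ by $t^2-1$. The product is monic of degree $r+1$, and is bounded in absolute value by $(\kappa+o(1))2^{-r}(1-|t|)$. Since $1-|t|=2\beta(\theta)$, we obtain, uniformly over matched pairs,
$$|D|\le(2\kappa+o(1))2^{-r}\{B(\mu)+B(\mu')\}.\tag{15}$$

*Upper asymptotics.* By (11), the numerator of (4) exceeds its denominator by at most $|D|$. So (15) gives $\rho_{r,2}-1\le(2\kappa+o(1))2^{-r}$.

Also $|B(\mu)-B(\mu')|\le|D|/2$, so $B(\mu)/B(\mu')\to1$ uniformly. Then (13) and (15) give
$$\sigma_{r,2}-1\le(\kappa+o(1))\binom r{\lfloor r/2\rfloor}4^{-r}.\tag{16}$$

*Lower asymptotics.* For $0<\eta<1/3$ let
$$v_\eta(t)=1-|t|+\eta+2(3-|t|/\eta)_+.$$
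By Bernstein's theorem and dominated convergence, $\lim_{\eta\to0}\lim_r2^rE_r(v_\eta)=\kappa$. Let $\mu,\mu'$ attain (14) for $v_\eta$.

For tuning, let $a$ and $b$ both be majority vote when $||z|-r/2|>\eta r/2$. Elsewhere let $a(z)=|z|\bmod2$ and $b=1-a$. Then $c_a-c_b\to2$. For large $r$ we have $R_a+R_b\le v_\eta$: this is trivial for $|t|\le2\eta$, and follows from Hoeffding's inequality elsewhere.

By (11), the difference between the numerator and denominator of (4), divided by their sum, is at least $(1-o(1))E_r(v_\eta)$. Hence $\rho_{r,2}-1\ge(2-o(1))E_r(v_\eta)$.

For combining, take $j=\lfloor r/2\rfloor$. Achieve equality in (13) by adding a common mass $\tau$ at one of $t=\pm r^{-1/2}$, and call the new measures $\tilde\mu,\tilde\mu'$. With $f_0=\min|f(\pm r^{-1/2})|\sim(er)^{-1/2}$, we have
$$2\tau\le\int|f|/f_0\,d(\mu+\mu').$$
Since $|f|\le|t|(1+|t|)e^{-jt^2}$, for large $r$ we have $|f|/f_0\le\eta/2+2I(|t|\le2\eta)$.

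Majority vote, with ties decided by $z_1$, satisfies $2R_a\le\min\{1,\,1-|t|+2|t|e^{-rt^2/2}\}$. Consequently, for large $r$,
$$2\{B(\tilde\mu)+B(\tilde\mu')\}\le\int(1-|t|+\eta/2)\,d(\mu+\mu')+2\tau\le\int v_\eta\,d(\mu+\mu')=\frac{D}{E_r(v_\eta)}.$$
Equality in (13) now gives $\sigma_{r,2}-1\ge\binom rj2^{-r}E_r(v_\eta)$. Letting $\eta\to0$ matches both upper bounds, and Stirling's formula turns (16) into the stated expression. ∎

**Proof of Theorem 3.** Chebyshev's theorem gives $E_r(1)=2^{-r}$. By (11) and (14), $|R_a(\mu)-R_a(\mu')|\le2^{-r}$ for matched pairs, with equality for $a(z)=|z|\bmod2$ and a suitable pair.

Apply this rule at every input, and draw all $p_i$ independently from $\mu$, or all from $\mu'$. An estimator $T\in[0,1]$ has the same mean in both cases, while the means of GE differ by $2^{-r}$. This proves the lower bound.

For $r=1$, let $T$ be $1/4$ plus half the training error. Then $|T-GE(\phi)|\le m^{-1}\sum_i|p_i(Y_i)-3/4|$. With $x=p_i(1)$, the $i$th term has mean $2x(1-x)-1/4$ if $1/4\le x\le3/4$, and $|1-2x|/4$ otherwise. Both are at most $1/4$.

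For $r\ge2$, fix a prior and let $M\to\infty$ with $M=o(m^{1/2})$. Lemma 3 applies to $F=\max_b\{\theta_1(b)-\theta_2(b)\}-2^{-r}$. Let $T_-\le T_+$ be conditional quantiles of $L(Y,W,\phi(Y))$ given $Y$, of orders $\eta$ and $1-\eta$. Then
$$\eta^2P(T_+-T_->2^{-r}+\delta)\le P(V>\delta)\to0.$$
By (10), the midpoint of $T_-$ and $T_+$ has Bayes risk at most $2^{-r-1}+\delta/2+2\eta+o(1)$, uniformly over priors and rules. Round it to a fine finite grid and apply the minimax theorem. ∎

**Proof of Theorem 4.** Binary examples embed in any $k$, and $\sigma_{r,k}\le\rho_{r,k}$ by Theorem 1. Together with Lemma 1 and Theorem 2, this proves (a) and the lower bound in (b).

Matched measures give the same integral to every polynomial of degree at most $r$. So if each $R_a$ is within $\epsilon R_a$ of such a polynomial on $\Delta$, with $\epsilon<1$, then $\rho_{r,k}\le(1+\epsilon)/(1-\epsilon)$. As $\rho_{r,k}\le3$, the upper bounds need only be proved for large $r$.

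*Upper bound in* (b). By Theorem 2 we may assume $k\ge3$. We claim that if $f$ is a function of $n$ independent labels with $|f|\le1$, then $E_\theta f$ is uniformly within $O(n^{k/2-1}2^{-n})$ of a polynomial of degree at most $n-1$.

Substitute $\theta(b)=x_b^2$. This gives a homogeneous polynomial $g$ of degree $2n$, with $|g(\zeta)|\le\|\zeta\|_2^{2n}$ for complex $\zeta$. Expand $g=\sum_{j\le2n}H_j$ in spherical harmonics on the unit sphere. Each $H_j$ is even in every coordinate, so $g-H_{2n}$ is a polynomial of degree at most $n-1$ in $\theta$. It remains to bound $H_{2n}$.

For orthonormal $x,y$, the coefficient of $e^{2n\mathrm i\alpha}$ in $g(x\cos\alpha+y\sin\alpha)$ is $g((x-\mathrm iy)/2)$, which has modulus at most $2^{-n}$. The average of $H_j(x\cos\alpha+y\sin\alpha)$ over unit vectors $y\perp x$ is
$$H_j(x)\,C_j^\lambda(\cos\alpha)/C_j^\lambda(1),$$
where $C_j^\lambda$ is the Gegenbauer polynomial and $\lambda=k/2-1$ (Dai and Xu (2013, Chapter 2)). The coefficient of $e^{j\mathrm i\alpha}$ in this ratio of polynomials is $(\lambda)_j/(2\lambda)_j$, in rising factorials. Hence
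$$|H_{2n}|\le2^{-n}(2\lambda)_{2n}/(\lambda)_{2n}=O(n^\lambda2^{-n}),$$
which proves the claim.

Now $R_a(\theta)=E_\theta f(Z_1,\ldots,Z_{r+1})$ for an indicator $f$. Subtract $E_\theta f(Z_1,\ldots,Z_1)$, which is linear in $\theta$. Split the remainder by the first $j$ with $Z_j\ne Z_1$, and by the values $b=Z_1$ and $b'=Z_j$. Each term is $\theta(b)\theta(b')$ times the mean of a function of $r-1$ labels that is bounded by one. There are $r$ choices of $j$, so the claim and (5) give $\epsilon=O(r^{k/2}2^{-r})$.

*Upper bound in* (c). Write $x_b=\theta(b)$ and
$$R_a(\theta)=\sum_{b,j}(1-x_b)\,P_\theta\{a(Z)=b,\ b\text{ occurs }j\text{ times in }Z\}.$$
The probability equals $x_b^j\chi_{bj}(\theta)$, where $\chi_{bj}$ is a polynomial of degree at most $r-j$ with $0\le\chi_{bj}\le\binom rj(1-x_b)^{r-j}$. Put $j_0=\lceil2\log_2r\rceil$ and $x_*=8j_0/(r-1)$, which is at most $1/2$ for large $r$.

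First let $j\ge j_0$. The Jacobi polynomial $P_n^{(0,2l)}(2s-1)$ has leading coefficient $\binom{2n+2l}n$ in $s$, and $s^l|P_n^{(0,2l)}(2s-1)|\le1$ on $[0,1]$ (Szegő (1975, Theorem 7.2)). Take $n=j-1$, $l=r-j$ and $s=1-x$. This gives a monic $P$ of degree $j-1$ with
$$\binom rj(1-x)^{r-j}|P(x)|\le\binom rj\Big/\binom{2r-2}{j-1}\le r2^{1-j}.$$
Replace $x_b^j$ by $x_b\{x_b^{j-1}-P(x_b)\}$. The degree of the term falls to at most $r$, and by (5) the total error is at most $8R_a/r$.

For $j<j_0$, replace the factor $1-x_b$ by one. Labels with $x_b<x_*$ contribute an error of at most $2x_*R_a$. Each other label contributes at most
$$x_bP\{\mathrm{Bin}(r,x_b)<j_0\}\le2x_b(1-x_b)P\{\mathrm{Bin}(r-1,x_b)<j_0\}\le2x_b(1-x_b)e^{-j_0},$$
by Chernoff's bound. These sum to at most $4R_a/r$. So $\epsilon=2x_*+12/r=O(r^{-1}\log r)$, uniformly in $k$.

*Lower bound in* (c). We use the secret sharing scheme of Shamir (1979). Let $q$ be a large power of two. The categories are two special labels $0,1$ and the points of $\mathbb F_q^2$. Draw a fair bit $s$, and a uniform polynomial of degree at most $r-1$ over $\mathbb F_q$ whose coefficient of order $r-1$ is $s$.

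With $\epsilon=1/(r+1)$, let $\theta$ spread mass $1-\epsilon$ uniformly over the graph of this polynomial. Put the remaining mass on $s$ under $\mu$, and on $1-s$ under $\mu'$. A sample without a special label has the same probability under both. Any other sample contains at most $r-1$ graph points, whose law does not depend on $s$. So $\mu$ and $\mu'$ are matched.

With probability tending to $(1-\epsilon)^r\ge1/e$ as $q\to\infty$, the sample consists of $r$ distinct graph points and determines the polynomial. The best prediction is then correct with probability $\epsilon$ under $\mu$ or $\mu'$, but with probability $\epsilon/2$ under their average. Other samples contribute a nonnegative amount to $B((\mu+\mu')/2)-\{B(\mu)+B(\mu')\}/2$. As $B\le1$ for probability measures, $\sup_k\sigma_{r,k}-1\ge\epsilon/(2e)$. ∎

**Proof of Theorem 5.** The lower bound uses the random coding argument for approximating output distributions (Han and Verdú (1993)). Let $t=(2r)^{-1/2}$. For $\xi\in\{0,1\}^m$, put $p_i(\xi_i)=(1+t)/2$ and $p_i(1-\xi_i)=(1-t)/2$. Then
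$$GE(u)\ge\frac{1-t}2+\frac tm\sum_iI(u_i\ne\xi_i),$$
with equality at $u=\xi$.

Let $Q(y\mid\xi)$ be the likelihood, $\bar Q(y)$ its average over uniform $\xi$, and $\iota=\log\{Q(Y\mid\xi)/\bar Q(Y)\}$. Put $\bar\iota=E\iota$ and $\Gamma=\frac14\log K_m$. Since $\iota$ is a sum of $m$ independent bounded terms, $P(|\iota-\bar\iota|>\Gamma)\to0$.

Draw $N=\lceil e^{\bar\iota+2\Gamma}\rceil$ independent uniform codewords $\xi^1,\ldots,\xi^N$, and choose the true $\xi$ uniformly among them. Let $\phi_C(y)$ be the codeword with the $C$th largest likelihood, with repeats if $K_m>N$. On $\{\iota\ge\bar\iota-\Gamma\}$, Markov's inequality shows that the expected number of other codewords at least as likely as $\xi$ is at most $(N-1)e^{-\bar\iota+\Gamma}\le K_m^{3/4}$. So $\xi$ is among the candidates with probability tending to one.

Given the code, the least probability of guessing $\xi_i$ wrongly is $\sum_y\min_bS_{ib}(y)$, where
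$$S_{ib}(y)=N^{-1}\sum_jI(\xi_i^j=b)Q(y\mid\xi^j).$$
The part of this average with $Q(y\mid\xi^j)\le e^{\bar\iota+\Gamma}\bar Q(y)$ has variance at most $e^{-\Gamma}\bar Q(y)^2$. Therefore
$$E\sum_y|S_{ib}(y)-ES_{ib}(y)|\le e^{-\Gamma/2}+2P(\iota>\bar\iota+\Gamma)\to0.$$
The quantity $\sum_y\min_bES_{ib}(y)$ is the Bayes error for a fair bit observed $r$ times. By Le Cam's inequality it is at least $(1-t^2)^r/4\ge1/8$.

Hence some sequence of codes has $E\min_CGE(\phi_C)\le(1-t)/2+o(1)$, while $E\,GE(\psi)\ge(1-t)/2+t/8-o(1)$ for every $\psi$. By (8), $c\ge1+t/4\ge1+r^{-1/2}/6$.

For the upper bound put $s=(8/r)^{1/2}$. If $s>1/2$, Lemma 1 suffices. Otherwise let $e_b$ be the empirical frequency of $b$ at one input minus $\theta(b)$, and let $b^*$ be a most probable label. Since $1-\theta(b)\ge1/2$ for $b\ne b^*$,
$$\max_b[\pm(e_b-e_{b^*})-s\{1-\theta(b)\}]\le-\frac{s\beta(\theta)}2+\Big(\max_b|e_b-e_{b^*}|-\frac s4\Big)_+\le-\frac{s\beta(\theta)}2+\frac{2\|e\|_2^2}s.$$
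By (5), $E\|e\|_2^2\le2\beta(\theta)/r$, so the right side has nonpositive mean. Also $Ee_{b^*}=0$.

Averaging over inputs, the training error of $u$ differs from $GE(u)$ by at most $s\,GE(u)+o_P(1)$, simultaneously for all $u\in\mathcal L^m$. Minimizing the training error therefore attains $(1+s)/(1-s)\le1+4s\le1+12r^{-1/2}$. ∎
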